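\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb E}\def\R{\mathbb R}\def\FF{\mathbb F}\def\PP{\mathbb P}
\def\sF{\mathscr F}\def\cE{\mathcal E}\def\cI{\mathcal I}
\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cT{\mathcal T}\def\cZ{\mathcal Z}
\def\bA{\bm A}\def\bB{\bm B}\def\bC{\bm C}\def\bD{\bm D}
\def\bF{\bm F}\def\bG{\bm G}\def\bL{\bm L}
\def\bGa{\bm\Gamma}\def\bLa{\bm\Lambda}\def\bTh{\bm\Theta}
\def\wh{\widehat}\def\wt{\widetilde}\def\lan{\langle}\def\ran{\rangle}
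\def\eps{\varepsilon}

\begin{document}

\title{\bf Reachable Spaces of Linear Mean-Field SDEs without Backward Structure:
Canonical Processes and Terminal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We characterize the random terminal states that a linear mean-field stochastic differential equation with constant coefficients can reach by square-integrable controls. No rank condition is imposed on the diffusion. Each reachable target is the terminal value of exactly one canonical It\^o process, which is defined through the maximal solution of two matrix differential inequalities and gives the minimal control energy.

Under an algebraic regularity condition, satisfied for instance whenever the diffusion does not depend on the state, the answer is explicit. One solves a backward equation with constant coefficients and tests its martingale integrand, corrected by a state term, against weights $(T-s)^{-j}$. The integers $j$ come from two finite flags of subspaces. The resulting two-sided energy estimate is uniform in the terminal tolerance and over bounded horizons. Regularity is also necessary for such a weighted description.

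For arbitrary constant coefficients we deduce rank criteria for reaching all targets that are revealed before the terminal time. For scalar noise and positive initial time, the same criterion decides exact controllability in law.

\medskip
\noindent{\bf Key words.} Mean-field SDEs, reachable space, reduced-rank diffusion, minimal energy, Hardy inequality, initial-time dichotomy.

\medskip
\noindent{\bf MSC codes.} 93B03, 93B05, 93E03, 60H10.

\section{Introduction}

Fix a complete probability space $(\Omega,\sF,\PP)$ carrying a standard Brownian motion $W=(W_1,\dots,W_d)$, with augmented natural filtration $\FF=\{\sF_s\}_{s\ge0}$. For $0\le t<T$, the symbols $L^2_{\sF_t}(\Omega;\R^n)$ and $L^2_\FF(t,T;\R^m)$ stand for the usual spaces of square-integrable random vectors and progressively measurable processes. We study the controlled mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{sys}
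\left\{\begin{aligned}
dX&=[AX+\bar A\E X+Bu+\bar B\E u]\,ds+[CX+\bar C\E X+Du+\bar D\E u]\,dW,\\
X(t)&=\eta.
\end{aligned}\right.
\end{equation}
The matrices
\[
A,\bar A\in\R^{n\times n},\quad B,\bar B\in\R^{n\times m},\quad
C,\bar C\in\R^{nd\times n},\quad D,\bar D\in\R^{nd\times m}
\]
are constant, and $z\,dW=\sum_kz_k\,dW_k$ for $z=(z_1,\dots,z_d)\in\R^{nd}$. We write $\wh A=A+\bar A$, and likewise $\wh B,\wh C,\wh D$.

A target $\xi\in L^2_{\sF_T}(\Omega;\R^n)$ is {\it reachable} from $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ if the {\it minimal energy}
\[
\cE_{t,T}(\eta,\xi)=\inf\Big\{\E\int_t^T|u|^2ds:\ u\in L^2_\FF(t,T;\R^m),\ X(T)=\xi\Big\}
\]
is finite, with $\inf\emptyset=\infty$. The system is {\it exactly controllable} if this holds for every pair $(\eta,\xi)$.

Exact controllability forces $D$ and $\wh D$ to be onto. The diffusion coefficient can then be treated as a free control, and the system is called {\it backward-structured}. This requires at least $nd$ inputs and already excludes $dX=u\,ds$. Every other system reaches some targets and misses others. The question addressed here is which targets it reaches, and at what cost.

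\medskip
Without mean-field terms, Peng \cite{peng} proved that the rank condition is necessary and found a Kalman test under it. Bi, Sun, and Xiong \cite{bsx} described the pairs that can be connected, and Sun \cite{sun} gave a Hautus test. The mean-field theory was developed by Goreac \cite{g14} and Yu \cite{yu}, and minimal-norm controls were studied by An, Gao, and Wang \cite{agw}. Our starting point is the paper of Sun, Yuan, and Zuo \cite{syz}. For backward-structured MF-SDEs with $d=1$, they identified the connectable pairs at $t=0$, proved Hautus criteria, and showed that the criteria for $t=0$ and $t>0$ differ.

Outside the backward-structured class, most work concerns other notions of controllability. Approximate controllability was characterized by Buckdahn, Quincampoix, and Tessitore \cite{bqt} and by Goreac \cite{g08}. L\"u and Wang \cite{lw} recently gave a Kalman-type classification of the controllability notions for constant-coefficient SDEs. Wang, Yang, Yong, and Yu \cite{wyyy} and Goreac, Li, and Zhang \cite{glz} recover exact controllability with less integrable controls, under rank conditions on the drift. The latter paper also treats Gaussian terminal laws.

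The closest descriptions of a reachable space known to us concern the scalar equation $dX=u\,ds$. There $\xi=\E\xi+\int_0^TZ\,dW$ is reachable if and only if
\begin{equation}\label{scalar}
\E\int_0^T\frac{|Z(s)|^2}{T-s}\,ds<\infty.
\end{equation}
See Bank, Soner, and Vo\ss\ \cite{bsv} and Biagini and \v Zitkovi\'c \cite{bz}, and see \cite{bv} for the related tracking problem. To our knowledge, no counterpart of \eqref{scalar} has been given for general linear SDEs, even without mean-field terms.

\medskip
Our results are the following.

\medskip
(i) Theorem \ref{thm:can} applies to every system \eqref{sys}. It attaches to each reachable $\xi$ a unique {\it canonical process} $y$ with $y(T)=\xi$. The initial states from which $\xi$ is reachable are those for which the centered part and the mean of $\eta-y(t)$ lie in the ranges of two Gramians. The theorem also gives $\cE_{t,T}(\eta,\xi)$ exactly. This removes the backward structure from the transferability theorem of \cite{syz}.

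\medskip
(ii) Our main explicit result is Theorem \ref{thm:main}. Put $V_j=U_j=\{0\}$ for $j\le0$ and, for $j\ge1$,
\begin{equation}\label{flags}
\begin{aligned}
V_j&=\{Ax+Bu:\ x\in V_{j-2},\ u\in\R^m,\ Cx+Du\in V_{j-1}^d\},\\
U_j&=\{\wh Ax+\wh Bu:\ x\in U_{j-2},\ u\in\R^m,\ \wh Cx+\wh Du\in V_{j-1}^d\},
\end{aligned}
\end{equation}
where $V_j^d=V_j\times\dots\times V_j$. Call the system {\it regular} if
\begin{equation}\label{reg}
CV_j\subseteq\im D+V_{j+1}^d,\qquad \wh CU_j\subseteq\im\wh D+V_{j+1}^d,\qquad j\ge1.
\end{equation}
One backward equation with constant coefficients assigns to $\xi$ a process $\zeta$, its {\it defect}. For a regular system, $\xi$ is reachable from $\eta$ precisely when some linear constraints hold and
\begin{equation}\label{weights}
\int_t^T\frac{\E\dist(\zeta-\E\zeta,\ \im D+V_{j-1}^d)^2+\dist(\E\zeta,\ \im\wh D+V_{j-1}^d)^2}{(T-s)^j}\,ds<\infty
\end{equation}
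for finitely many $j$; see Corollary \ref{cor:explicit}. No controllability is assumed. The same weights determine the minimal energy up to constant factors, also when a terminal error is tolerated.

Theorem \ref{thm:conv} shows that \eqref{reg} cannot be weakened: if it fails, no weights describe the defects of the reachable targets. For irregular systems we therefore have the description in (i), but we do not obtain a closed form.

\medskip
(iii) For arbitrary constant coefficients, Theorem \ref{thm:early} decides when all targets revealed at a time $S<T$ are reachable. This property forces regularity but not the backward structure, and the initial-time dichotomy of \cite{syz} persists. For $d=1$ and $t>0$, it is equivalent to reaching every terminal law with finite second moment. For regular systems whose flags exhaust $\R^n$, Corollary \ref{cor:rate} gives the sharp energy needed to approximate targets of a given fractional smoothness.

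\medskip
Several ingredients have precedents. The inequalities in (i) are stochastic versions of the dissipation inequality of Willems \cite{wil}. For ODEs, the powers in \eqref{weights} reduce to the odd powers in Seidman's estimate of fast controls \cite{sei}. Fadili \cite{fad} points out that drift and noise carry different time weights in Peng's rank condition. The unique continuation step in Lemma \ref{lem:step} is an invariant-subspace argument of the kind used in \cite{bqt,g08,syz}.

Sections \ref{sec:2}, \ref{sec:3}, and \ref{sec:4} prove (i), (ii), and (iii), respectively. Examples close the paper.

\section{The Reachable Space of an Arbitrary System}\label{sec:2}

For a random vector, put $\|\xi\|=(\E|\xi|^2)^{1/2}$. An {\it It\^o process} always has square-integrable initial value, drift, and diffusion coefficient. We use the standard well-posedness results and $L^2$ estimates for linear forward and backward mean-field equations with bounded coefficients; see \cite{blp}. The constant $K$ may change between occurrences. For $a,b\in[0,\infty]$, or for positive-semidefinite matrices, $a\asymp b$ means $K^{-1}b\le a\le Kb$. We write $M^\dagger$ for the pseudoinverse and $M^{(d)}$ for the block-diagonal matrix with $d$ blocks $M$.

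A bold letter denotes the operator associated with a pair of matrices $(M,\wh M)$:
\[
\bm M\xi=M(\xi-\E\xi)+\wh M\E\xi.
\]
Products, adjoints, square roots, and pseudoinverses are computed on the two matrices separately. A single matrix $M$ is identified with the pair $(M,M)$. Thus \eqref{sys} reads
\[
dX=(\bA X+\bB u)\,ds+(\bC X+\bD u)\,dW.
\]
The {\it centered system} is the special case $\bar A=\bar B=\bar C=\bar D=0$, with the same $A,B,C,D$.

For a bounded operator $\cN$ between Hilbert spaces, the Riesz representation theorem gives
\begin{equation}\label{dual}
\inf\{|u|^2:\cN u=h\}=\sup_\varphi\big\{2\lan h,\varphi\ran-|\cN^*\varphi|^2\big\},
\end{equation}
and the infimum is attained when finite. For a matrix $Q\ge0$, put $|x|_Q^2=\lan Q^\dagger x,x\ran$ if $x\in\im Q$, and $|x|_Q=\infty$ otherwise. By \eqref{dual},
\begin{equation}\label{infconv}
|x|_Q^2=\sup_y\{2\lan x,y\ran-\lan Qy,y\ran\},\qquad
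|x|_{P+Q}^2=\min_{x_1+x_2=x}\big(|x_1|_P^2+|x_2|_Q^2\big).
\end{equation}
When this minimum is finite, it is attained at $x_1=P(P+Q)^\dagger x$, which is linear in $x$. For a pair of positive-semidefinite matrices, put
\[
\|\xi\|_{\bm Q}^2=\E|\xi-\E\xi|_Q^2+|\E\xi|_{\wh Q}^2.
\]

\subsection{Gramians and matrix inequalities}

The dual equation on $[t,T]$ is
\begin{equation}\label{adj}
dp=-(\bA^*p+\bC^*q)\,ds+q\,dW.
\end{equation}
Its solutions can be parametrized either by $p(T)$ or by the pair $(p(t),q)$. If $y$ is an It\^o process, written as
\begin{equation}\label{ito}
dy=(\bA y+f)\,ds+(\bC y+g)\,dW,
\end{equation}
then It\^o's formula yields
\begin{equation}\label{pair}
\E\lan y(T),p(T)\ran=\E\lan y(t),p(t)\ran+\E\int_t^T\big(\lan f,p\ran+\lan g,q\ran\big)ds.
\end{equation}
For the solution of \eqref{adj} with $p(t)=\beta$, set
\[
J_{t,T}(\beta,q)=\int_t^T\|\bB^*p+\bD^*q\|^2ds.
\]
A partial infimum of a nonnegative quadratic form is a quadratic form. Hence
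\[
\lan\wh G(\tau)\beta,\beta\ran=\inf_qJ_{0,\tau}(\beta,q),\qquad\beta\in\R^n,
\]
defines a matrix $\wh G(\tau)\ge0$. Let $G(\tau)$ be the same matrix for the centered system. These two {\it Gramians} are nondecreasing in $\tau$ and vanish at $\tau=0$. They also account for random initial data.

\begin{lemma}\label{lem:gram}
For $\beta\in L^2_{\sF_t}(\Omega;\R^n)$, we have $\inf_qJ_{t,T}(\beta,q)=\E\lan\bG(T-t)\beta,\beta\ran$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $\vartheta_0=1,\vartheta_1,\dots$ of $L^2_{\sF_t}(\Omega;\R)$. Expand $\beta=\sum_i\vartheta_i\beta_i$ and $q=\sum_i\vartheta_iq_i$. Here $\beta_i\in\R^n$, and $q_i$ is adapted to the increments of $W$ after $t$, which are independent of $\sF_t$.

Let $p_0$ solve \eqref{adj} with data $(\beta_0,q_0)$. For $i\ge1$, let $p_i$ solve the dual equation of the centered system with data $(\beta_i,q_i)$. For $i\ge1$ the processes $\vartheta_ip_i$ and $\vartheta_iq_i$ have mean zero, so they solve \eqref{adj}. Hence $p=\sum_i\vartheta_ip_i$, and by orthogonality $J_{t,T}(\beta,q)$ is the sum of the costs of the pairs $(p_i,q_i)$. This sum is at least
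\[
\lan\wh G(T-t)\beta_0,\beta_0\ran+\sum_{i\ge1}\lan G(T-t)\beta_i,\beta_i\ran=\E\lan\bG(T-t)\beta,\beta\ran.
\]
To approach this value, choose $q_i$ nearly optimal for $i\le N$ and $q_i=0$ for $i>N$. The terms with $i>N$ contribute at most $K\sum_{i>N}|\beta_i|^2$, which tends to zero.
\end{proof}

At points where the Gramians are differentiable, define
\begin{align*}
F&=\begin{pmatrix}BB^\top-AG-GA^\top-G'&BD^\top-GC^\top\\ DB^\top-CG&DD^\top+G^{(d)}\end{pmatrix},\\
\wh F&=\begin{pmatrix}\wh B\wh B^\top-\wh A\wh G-\wh G\wh A^\top-\wh G'&\wh B\wh D^\top-\wh G\wh C^\top\\ \wh D\wh B^\top-\wh C\wh G&\wh D\wh D^\top+G^{(d)}\end{pmatrix}.
\end{align*}
Both lower right blocks contain $G$, because a stochastic integral changes only the centered part of a process.

\begin{lemma}\label{lem:lmi}
The Gramians are locally Lipschitz, and $F,\wh F\ge0$ almost everywhere. Every solution of \eqref{adj} satisfies
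\begin{equation}\label{square}
J_{t,T}(p(t),q)=\|\bG(T-t)^{1/2}p(t)\|^2+\int_t^T\|\bF(T-s)^{1/2}(p,q)\|^2ds.
\end{equation}
Moreover, $(G,\wh G)$ is the largest locally Lipschitz symmetric solution of the inequalities $F\ge0$, $\wh F\ge0$ that vanishes at $0$.
\end{lemma}

\begin{proof}
Take square-integrable $\sF_1$-measurable $\beta,\gamma$. Solve \eqref{adj} on $[1,1+h]$ with $p(1)=\beta$ and $q\equiv\gamma$, and continue with an arbitrary $q$ for a further time $\tau$. Lemma \ref{lem:gram} gives
\[
\E\lan\bG(\tau+h)\beta,\beta\ran\le J_{1,1+h}(\beta,\gamma)+\E\lan\bG(\tau)p(1+h),p(1+h)\ran.
\]
With $\gamma=0$ we obtain $0\le\bG(\tau+h)-\bG(\tau)\le Kh$ for bounded $\tau,h$. This is the Lipschitz property. At a point of differentiability, subtract $\E\lan\bG(\tau)\beta,\beta\ran$, divide by $h$, and let $h\downarrow0$:
\[
\E\lan\bG'\beta,\beta\ran\le\|\bB^*\beta+\bD^*\gamma\|^2-2\E\lan\bG\beta,\bA^*\beta+\bC^*\gamma\ran+\E\lan G^{(d)}\gamma,\gamma\ran.
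\]
Deterministic $(\beta,\gamma)$ give $\wh F\ge0$. Multiplying them by $W_1(1)$ gives $F\ge0$.

By It\^o's formula,
\[
\frac d{ds}\E\lan\bG(T-s)p,p\ran=\E\lan\bF(T-s)(p,q),(p,q)\ran-\|\bB^*p+\bD^*q\|^2.
\]
Integration proves \eqref{square}. The same computation for any other solution $\bG_1$ gives $\E\lan\bG_1(T-t)\beta,\beta\ran\le J_{t,T}(\beta,q)$. Taking $t>0$ and minimizing over $q$ proves maximality.
\end{proof}

\subsection{The canonical process}

Call an It\^o process \eqref{ito} on $[t,T]$ {\it canonical} if
\[
\cI(y)=\int_t^T\|(f(s),g(s))\|^2_{\bF(T-s)}\,ds<\infty.
\]
Canonical processes form a vector space. Many controlled trajectories may end at the same target, but only one canonical process does.

\begin{theorem}\label{thm:can}
Let the coefficients of \eqref{sys} be arbitrary, and let $0\le t<T$. For each $\xi\in L^2_{\sF_T}(\Omega;\R^n)$ there is at most one canonical process $y$ with $y(T)=\xi$. If there is none, then $\xi$ is not reachable from any initial state. If there is one, then
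\begin{equation}\label{exact}
\cE_{t,T}(\eta,\xi)=\|\eta-y(t)\|^2_{\bG(T-t)}+\cI(y),\qquad\eta\in L^2_{\sF_t}(\Omega;\R^n).
\end{equation}
\end{theorem}

\begin{proof}
Let $\cN u$ be the terminal value of \eqref{sys} with zero initial state. For $x\in L^2_{\sF_t}(\Omega;\R^n)$ and $w\in L^2_\FF(t,T;\R^{n+nd})$, let $\cM(x,w)$ be the terminal value of \eqref{ito} with
\[
y(t)=\bG(T-t)^{1/2}x,\qquad(f,g)=\bF(T-s)^{1/2}w.
\]
Both operators are bounded. If $(p,q)$ solves \eqref{adj} with $p(T)=\varphi$, then \eqref{pair} shows that
\[
\cN^*\varphi=\bB^*p+\bD^*q,\qquad
\cM^*\varphi=\big(\bG(T-t)^{1/2}p(t),\ \bF(T-\cdot)^{1/2}(p,q)\big).
\]
These have equal norms by \eqref{square}. Let $X^0$ be the uncontrolled solution starting at $\eta$. Apply \eqref{dual} to $\cN$ and to $\cM$ with $h=\xi-X^0(T)$. Adding $X^0$ to the process that defines $\cM$, we get
\begin{equation}\label{minform}
\cE_{t,T}(\eta,\xi)=\inf\big\{\|\eta-y(t)\|^2_{\bG(T-t)}+\cI(y):\ y\text{ canonical},\ y(T)=\xi\big\}.
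\end{equation}

It remains to prove uniqueness. By \eqref{dual}, \eqref{pair}, and Lemma \ref{lem:gram}, for $s\in[t,T)$ and $\eta\in L^2_{\sF_s}(\Omega;\R^n)$,
\begin{equation}\label{null}
\cE_{s,T}(\eta,0)=\sup_{\beta,q}\{-2\E\lan\eta,\beta\ran-J_{s,T}(\beta,q)\}=\|\eta\|^2_{\bG(T-s)}.
\end{equation}
Let $y$ be canonical with $y(T)=0$. Using \eqref{minform} on $[s,T]$ with $\eta=\lambda y(s)$, we find
\[
\|\lambda y(s)\|^2_{\bG(T-s)}\le\|(\lambda-1)y(s)\|^2_{\bG(T-s)}+\cI(y),\qquad\lambda\in\R.
\]
The choice $\lambda=1$ shows that $\|y(s)\|_{\bG(T-s)}$ is finite. Therefore $(2\lambda-1)\|y(s)\|^2_{\bG(T-s)}\le\cI(y)$ for all $\lambda$, and $y(s)=0$.
\end{proof}

Let $Q=DD^\top+G^{(d)}$ and $\wh Q=\wh D\wh D^\top+G^{(d)}$. By \eqref{null}, these are invertible for all $\tau>0$ if the centered system is null controllable on every interval. In that case the canonical process solves a backward equation whose coefficient may be singular at $T$.

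\begin{corollary}\label{cor:ric}
Suppose that $Q(\tau)$ and $\wh Q(\tau)$ are invertible for all $\tau>0$, and put $\bm H=(\bB\bD^*-\bG\bC^*)\bm Q^{-1}$. Then the Gramians solve the Riccati equations
\[
\bG'=\bB\bB^*-\bA\bG-\bG\bA^*-\bm H\bm Q\bm H^*.
\]
An It\^o process \eqref{ito} is canonical if and only if $f=\bm H(T-s)g$ and $\int_t^T\|g\|^2_{\bm Q(T-s)}ds<\infty$. This integral then equals $\cI(y)$.
\end{corollary}

\begin{proof}
Let $\bm\Xi\ge0$ be the Schur complement of $\bm Q$ in $\bF$. Block elimination gives
\[
\|(f,g)\|_{\bF}^2=\|f-\bm Hg\|_{\bm\Xi}^2+\|g\|_{\bm Q}^2,
\]
so it suffices to show that $\bm\Xi=0$ almost everywhere. Let $0<t<S<T$ and $w\in L^2_\FF(t,S;\R^n)$. On $[t,S]$, where $\bm H(T-s)$ is bounded, solve \eqref{ito} backward with $y(S)=0$ and $f=\bm Hg+\bm\Xi^{1/2}w$. Extended by zero to $[t,T]$, this process is canonical. It vanishes by Theorem \ref{thm:can}, so $\bm\Xi(T-\cdot)^{1/2}w=0$. Since $w,t,S,T$ are arbitrary, the claim follows.
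\end{proof}

\section{Terminal Weights}\label{sec:3}

We now replace the Gramians by powers of the remaining time. Fix $T_0>0$, assume $T-t\le T_0$, and write $\tau=T-s$. In the first two subsections, constants depend only on $T_0$, the coefficients, and the matrices $L,\wh L$ chosen below, unless another dependence is indicated.

\subsection{Weighted flags and a Hardy inequality}

By induction, the spaces \eqref{flags} increase with $j$. They stay constant once three consecutive pairs $(V_j,U_j)$ coincide. Let $V,U$ be their limits, and fix $r\ge1$ with $V_r=V$ and $U_r=U$. Let $\pi_j$ and $\wh\pi_j$ be the orthogonal projections onto $V_j\ominus V_{j-1}$ and $U_j\ominus U_{j-1}$. Put
\[
\Gamma(\tau)=\sum_{j=1}^r\tau^j\pi_j,\quad
\wh\Gamma(\tau)=\sum_{j=1}^r\tau^j\wh\pi_j,\quad
\Lambda=DD^\top+\Gamma^{(d)},\quad
\wh\Lambda=\wh D\wh D^\top+\Gamma^{(d)}.
\]
The two lemmas of this subsection do not require regularity.

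\begin{lemma}\label{lem:L}
There are $L,\wh L\in\R^{n\times nd}$ such that $\bA_0=\bA-\bL\bC$ and $\bB_0=\bB-\bL\bD$ satisfy
\begin{equation}\label{compat}
V_j=A_0V_{j-2}+\im B_0+LV_{j-1}^d,\qquad
U_j=\wh A_0U_{j-2}+\im\wh B_0+\wh LV_{j-1}^d,\qquad j\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The spaces $\mathcal D_j=\wh CU_{j-2}+\im\wh D+V_{j-1}^d$, $j\ge1$, increase. Define $\lambda_j:\mathcal D_j\to\R^n/U_j$ by
\[
\lambda_j(\wh Cx+\wh Du+z)=\wh Ax+\wh Bu\mod U_j,\qquad x\in U_{j-2},\ z\in V_{j-1}^d.
\]
This is well defined by \eqref{flags}, and $\lambda_{j+1}$ agrees with $\lambda_j$ on $\mathcal D_j$ modulo $U_{j+1}$.

Choose a basis of $\R^{nd}$ adapted to the spaces $\mathcal D_j$. If a basis vector $e$ first appears in $\mathcal D_j$, let $\wh Le$ be a representative of $\lambda_je$. On the remaining basis vectors put $\wh Le=0$. Then $\wh L$ represents $\lambda_j$ on $\mathcal D_j$ for every $j$. This gives the inclusion $\supseteq$ in the second identity. The opposite inclusion follows from
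\[
\wh Ax+\wh Bu=\wh A_0x+\wh B_0u+\wh L(\wh Cx+\wh Du).
\]
Applying the construction to the centered system gives $L$.
\end{proof}

Fix such a pair $\bL$. System \eqref{sys} is then the backward-structured system
\begin{equation}\label{free}
dR=(\bA_0R+\bB_0u+\bL z)\,ds+z\,dW
\end{equation}
subject to the constraint $z=\bC R+\bD u$. Without the constraint, \eqref{free} is a system of the form \eqref{sys} with control $(u,z)$. It is regular, and by \eqref{compat} it has the same flags as \eqref{sys}.

\begin{lemma}\label{lem:hardy}
Let $(R,z)$ solve \eqref{free} with $R(T)=0$, and let $b$ be the drift of $R$. Then
\[
\|R(t)\|^2_{\bGa(T-t)}+\int_t^T\Big(\tau^{-1}\|R\|^2_{\bGa(\tau)}+\|z\|^2_{\Gamma^{(d)}(\tau)}+\tau\|b\|^2_{\bGa(\tau)}\Big)ds\le K\int_t^T\|u\|^2ds.
\]
\end{lemma}

\begin{proof}
By \eqref{compat}, the projections of $R-\E R$ and $z$ onto $V^\perp$ and $(V^\perp)^d$ solve a homogeneous backward equation with zero terminal value. They therefore vanish. The projection of $\E R$ onto $U^\perp$ then solves a homogeneous ODE and vanishes too. Consequently $R,z,b$ are the sums of their components
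\[
R_j=\bm\pi_jR,\qquad z_j=\pi_j^{(d)}z,\qquad b_j=\bm\pi_jb,\qquad1\le j\le r,
\]
and $dR_j=b_j\,ds+z_j\,dW$.

For $\delta\in(0,1]$, put $\theta=\tau+\delta$ and
\[
a_j=\theta^{-(j+1)/2}\|R_j\|,\qquad c_j=\theta^{-j/2}\|z_j\|,\qquad e_j=\theta^{(1-j)/2}\|b_j\|,
\]
with $a_j=c_j=0$ for $j\le0$. It\^o's formula gives
\begin{equation}\label{h1}
\frac d{ds}(\theta a_j^2)\ge a_j^2+c_j^2-2a_je_j.
\end{equation}
By \eqref{compat}, $b_j$ involves $R_i$ only for $i\ge j-2$, involves $z_i$ only for $i\ge j-1$, and involves $u$ only if $j=1$. Since $\theta\le T_0+1$,
\begin{equation}\label{h2}
e_j\le K\Big(\|u\|+a_{j-2}+c_{j-1}+\sqrt\theta\sum_i(a_i+c_i)\Big).
\end{equation}
Hence, for a constant $K_1\ge1$,
\[
2a_je_j\le\tfrac12a_j^2+K_1\big(\|u\|^2+a_{j-2}^2+c_{j-1}^2\big)+K_1\sqrt\theta\,a_j\sum_i(a_i+c_i).
\]
Put $\kappa=1/(8K_1)$, $\Phi=\sum_j\kappa^j\theta a_j^2$, and $\Psi=\sum_j\kappa^j(a_j^2+c_j^2)$. Summing \eqref{h1} with the factors $\kappa^j$ gives
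\[
\Phi'\ge\tfrac38\Psi-K\|u\|^2-K\sqrt{\Phi\Psi}\ge\tfrac14\Psi-K\|u\|^2-K\Phi.
\]
Since $\Phi(T)=0$, Gronwall's inequality yields $\Phi(t)+\int_t^T\Psi\,ds\le K\int_t^T\|u\|^2ds$. By \eqref{h2}, the same bound holds for $\int_t^Te_j^2ds$. Let $\delta\downarrow0$ and apply Fatou's lemma.
\end{proof}

\subsection{The weighted criterion}

In this subsection the system is regular. Using bases adapted to the flags, \eqref{reg} provides $\Theta,\wh\Theta\in\R^{m\times n}$ such that $\bC_1=\bC+\bD\bTh$ satisfies
\begin{equation}\label{C1}
C_1V_j\subseteq V_{j+1}^d,\qquad\wh C_1U_j\subseteq V_{j+1}^d.
\end{equation}
Put $\bA_1=\bA+\bB\bTh$. For $i\ge0$, put $M_i=\{v:Dv\in V_i^d\}$ and $\wh M_i=\{v:\wh Dv\in V_i^d\}$. Substituting $u=\Theta x+v$ and $u=\wh\Theta x+v$ in \eqref{flags} gives
\begin{equation}\label{A1}
V_j=A_1V_{j-2}+BM_{j-1},\qquad U_j=\wh A_1U_{j-2}+\wh B\wh M_{j-1}.
\end{equation}
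Controls will be built on dyadic intervals from the following lemma about the equation
\begin{equation}\label{forced}
dR=(\bA_1R+\bB v+f)\,ds+(\bC_1R+\bD v-g)\,dW.
\end{equation}

\begin{lemma}\label{lem:step}
Consider \eqref{forced} on $I=[s_0,s_0+h]$, where $s_0\ge0$ and $0<h\le T_0$. Suppose that
\[
a=\|R(s_0)\|_{\bGa(h)}\quad\text{and}\quad
e=\Big(\int_I\big(h\|f\|^2_{\bGa(h)}+\|g\|^2_{\Gamma^{(d)}(h)}\big)ds\Big)^{1/2}
\]
are finite.
\begin{enumerate}[\rm(i)]
\item If $v=0$, then $\|R(s_0+h)\|_{\bGa(h)}\le K(a+e)$.
\item For each $\delta>0$ there are $h_\delta\in(0,1]$ and $K_\delta$, independent of $s_0$ and of the data, with the following property. If $h\le h_\delta$, then some control $v$ satisfies
\[
\int_I\|v\|^2ds\le K_\delta a^2,\qquad\|R(s_0+h)\|_{\bGa(h)}\le\delta a+Ke.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1: rescaling.}
Let $\varpi_i$ and $\wh\varpi_i$ be the orthogonal projections onto $M_i\ominus M_{i-1}$ and $\wh M_i\ominus\wh M_{i-1}$, where $M_{-1}=\wh M_{-1}=\{0\}$. Put $\bm\Sigma=\sum_{i=0}^rh^{(i-1)/2}\bm\varpi_i$ and abbreviate $\bGa=\bGa(h)$. For $\sigma\in[0,1]$, substitute
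\[
R(s_0+h\sigma)=\bGa^{1/2}\wt R(\sigma),\quad
v(s_0+h\sigma)=\bm\Sigma\wt v(\sigma),\quad
\wt W(\sigma)=\frac{W(s_0+h\sigma)-W(s_0)}{\sqrt h}.
\]
By \eqref{C1} and \eqref{A1}, $R$ solves \eqref{forced} if $\wt R$ solves the equation of the same form, driven by $\wt W$, with coefficients
\begin{align*}
\bA^h&=h\bGa^{-1/2}\bA_1\bGa^{1/2},&\bB^h&=h\bGa^{-1/2}\bB\bm\Sigma,\\
\bC^h&=\sqrt h\,(\Gamma^{-1/2})^{(d)}\bC_1\bGa^{1/2},&\bD^h&=\sqrt h\,(\Gamma^{-1/2})^{(d)}\bD\bm\Sigma,
\end{align*}
and sources $h\bGa^{-1/2}f$ and $\sqrt h\,(\Gamma^{-1/2})^{(d)}g$. Negative powers are pseudoinverses. The new initial state $\bGa^{-1/2}R(s_0)$ has norm $a$, and the new pair of sources has $L^2$ norm $e$. Also $\int_I\|v\|^2ds\le\int_0^1\|\wt v\|^2d\sigma$ when $h\le1$.

By \eqref{C1}, \eqref{A1}, and the definitions of $M_i,\wh M_i$, the four coefficients are polynomials in $\sqrt h$. Their values at $h=0$ are
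\begin{align*}
\bA^\circ&=\sum_j\bm\pi_{j+2}\bA_1\bm\pi_j,&\bB^\circ&=\sum_i\bm\pi_{i+1}\bB\bm\varpi_i,\\
\bC^\circ&=\sum_j\pi_{j+1}^{(d)}\bC_1\bm\pi_j,&\bD^\circ&=\sum_i\pi_i^{(d)}\bD\bm\varpi_i.
\end{align*}
In particular, the coefficients are bounded for $h\le T_0$, and the standard $L^2$ estimate proves (i). By linearity and (i), it remains to prove (ii) for $f=g=0$.

\medskip
{\it Step 2: the limit system.}
We claim that the limit system can steer each deterministic $x\in U$ arbitrarily close to zero in $L^2$ at time $1$, with controls adapted to $\wt W$.

Modulo $V_{j-1}$, the matrices $A^\circ$ and $A_1$ agree on $V_{j-2}$, and $B^\circ$ and $B$ agree on $M_{j-1}$. The hatted matrices behave in the same way modulo $U_{j-1}$. Thus
\begin{equation}\label{graded}
\begin{gathered}
V_j=V_{j-1}+A^\circ V_{j-2}+B^\circ M_{j-1},\qquad
C^\circ V_{j-2}+D^\circ M_{j-1}\subseteq V_{j-1}^d,\\
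U_j=U_{j-1}+\wh A^\circ U_{j-2}+\wh B^\circ\wh M_{j-1}.
\end{gathered}
\end{equation}
Let $\varphi$ be orthogonal to all states that the limit system reaches from zero. The dual solution with $p(1)=\varphi$ satisfies $(\bB^\circ)^*p+(\bD^\circ)^*q=0$. For $p^c=p-\E p$ and $q^c=q-\E q$, this gives
\[
dp^c=-\big[(A^\circ)^\top p^c+(C^\circ)^\top q^c\big]d\sigma+q\,d\wt W,\qquad
(B^\circ)^\top p^c+(D^\circ)^\top q^c=0.
\]
Suppose that $p^c\perp V_{j-1}$ on $[0,1]$, which is trivial for $j=1$. Then the drift of $p^c$ is orthogonal to $V_{j-1}$, and $q,q^c\perp V_{j-1}^d$. Test the drift against $V_{j-2}$ and the second identity against $M_{j-1}$. By \eqref{graded} we obtain $p^c\perp A^\circ V_{j-2}+B^\circ M_{j-1}$, and hence $p^c\perp V_j$. By induction, $p^c\perp V$ and $q\perp V^d$.

The ranges of $\wh C^\circ$ and $\wh D^\circ$ lie in $V^d$. Therefore $(\E p)'=-(\wh A^\circ)^\top\E p$ and $(\wh B^\circ)^\top\E p=0$. The last identity in \eqref{graded} now gives $\E p\perp U$. By \eqref{pair}, $\varphi$ is orthogonal to the terminal value of the uncontrolled solution starting at $x$. That value thus lies in the closure of the space reachable from zero, which proves the claim. Applied to the centered limit system, the claim holds for each $x\in V$.

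\medskip
{\it Step 3: uniformity.}
Fix $\delta'>0$. For each vector of an orthonormal basis of $U$, choose a control of the limit system with terminal error less than $\delta'$. Do the same for the centered limit system and an orthonormal basis $(x_i)$ of $V$, obtaining controls $\wt v_i$. Solutions depend continuously on the coefficients, so these finitely many controls give errors less than $2\delta'$ for all small $h$.

Write $\wt R(0)=\E\wt R(0)+\sum_i\vartheta_ix_i$. The scalars $\vartheta_i$ are $\sF_{s_0}$-measurable, centered, and independent of $\wt W$. Hence $\vartheta_i$ times a $\wt W$-adapted trajectory of the centered system is a trajectory of the mean-field system. Use the control $\wt v_0+\sum_i\vartheta_i\wt v_i$, where $\wt v_0$ is the linear combination of the first family of controls that corresponds to $\E\wt R(0)\in U$. Its terminal error is at most $K\delta'a$, and its energy is at most $K_{\delta'}a^2$. Taking $\delta'=\delta/K$ proves (ii).
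\end{proof}

Given a target $\xi$, let $(Y,Z)$ solve the backward equation
\begin{equation}\label{bsde}
dY=(\bA_0Y+\bL Z)\,ds+Z\,dW,\qquad Y(T)=\xi,
\end{equation}
and define the {\it defect} of $\xi$ by $\zeta=Z-\bC Y$. Equivalently,
\begin{equation}\label{fwd}
dY=(\bA Y+\bL\zeta)\,ds+(\bC Y+\zeta)\,dW.
\end{equation}
These definitions do not use regularity. Since \eqref{fwd} can be solved forward, the map $\xi\mapsto(Y(t),\zeta)$ is an isomorphism of $L^2_{\sF_T}(\Omega;\R^n)$ onto $L^2_{\sF_t}(\Omega;\R^n)\times L^2_\FF(t,T;\R^{nd})$. It and its inverse are bounded uniformly for $T-t\le T_0$.

To cover approximate steering as well, put $\cE^0_{t,T}=\cE_{t,T}$ and
\[
\cE^\eps_{t,T}(\eta,\xi)=\inf_u\Big\{\int_t^T\|u\|^2ds+\eps^{-1}\|X(T)-\xi\|^2\Big\},\qquad\eps>0.
\]

\begin{theorem}\label{thm:main}
Suppose that \eqref{sys} is regular. Then
\begin{equation}\label{main}
\cE^\eps_{t,T}(\eta,\xi)\asymp\|\eta-Y(t)\|^2_{\bGa(T-t)+\eps I}+\int_t^T\|\zeta(s)\|^2_{\bLa(T-s)+\eps I}\,ds,
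\end{equation}
uniformly in $0\le t<T\le t+T_0$, $\eps\ge0$, $\eta\in L^2_{\sF_t}(\Omega;\R^n)$, and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$. In particular, $\xi$ is reachable from $\eta$ if and only if the right side is finite for $\eps=0$.
\end{theorem}

\begin{proof}
{\it Lower bound for $\eps=0$.}
Let $u$ steer $\eta$ to $\xi$. Then $R=X-Y$ and $z=\bC X+\bD u-Z$ solve \eqref{free} with $R(T)=0$, and
\begin{equation}\label{defect}
\zeta=\bC R+\bD u-z=\bD(u-\bTh R)+(\bC_1R-z).
\end{equation}
By \eqref{C1}, $\|\bC_1R\|^2_{\Gamma^{(d)}(\tau)}\le K\tau^{-1}\|R\|^2_{\bGa(\tau)}$. Hence \eqref{infconv} gives
\[
\|\zeta\|^2_{\bLa(\tau)}\le K\Big(\|u\|^2+\tau^{-1}\|R\|^2_{\bGa(\tau)}+\|z\|^2_{\Gamma^{(d)}(\tau)}\Big).
\]
Lemma \ref{lem:hardy} bounds the right side of \eqref{main} by $K\int_t^T\|u\|^2ds$.

\medskip
{\it Upper bound for $\eps=0$.}
Suppose that the right side of \eqref{main} is finite, and call it $\Delta$. Put $w=\bD^*\bLa^\dagger\zeta$ and $g=\Gamma^{(d)}\bLa^\dagger\zeta$, with the matrices evaluated at $\tau$. Then
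\[
\zeta=\bD w+g,\qquad\|w\|^2+\|g\|^2_{\Gamma^{(d)}(\tau)}=\|\zeta\|^2_{\bLa(\tau)}.
\]
We look for a control $u=w+\bTh R+v$, where $R=X-Y$. By \eqref{fwd}, $R$ then solves \eqref{forced} with $R(t)=\eta-Y(t)$ and $f=\bB_0w-\bL g$. By \eqref{compat},
\[
\tau\|f\|^2_{\bGa(\tau)}\le K\|\zeta\|^2_{\bLa(\tau)}.
\]

Let $h_k=2^{-k}(T-t)$, $t_k=T-h_k$, and $I_k=[t_{k-1},t_k]$. The interval $I_k$ has length $h_k$, and $h_k\le\tau\le2h_k$ on it. Let $e_k$ be the quantity $e$ of Lemma \ref{lem:step} on $I_k$, and put $a_k=\|R(t_k)\|_{\bGa(h_k)}$. Then
\[
a_0^2+\sum_{k\ge1}e_k^2\le K\Delta,\qquad\|R(t_{k-1})\|_{\bGa(h_k)}\le2^{r/2}a_{k-1}.
\]
Take $\delta=2^{-r/2-1}$ and define $v$ successively on $I_1,I_2,\dots$. If $h_k>h_\delta$, take $v=0$ on $I_k$, so that $a_k\le K(a_{k-1}+e_k)$. The number of such indices is bounded in terms of $T_0/h_\delta$. For all later $k$, Lemma \ref{lem:step}(ii) gives
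\[
a_k\le\tfrac12a_{k-1}+Ke_k,\qquad\int_{I_k}\|v\|^2ds\le Ka_{k-1}^2.
\]
Consequently $\sum_ka_k^2+\int_t^T\|v\|^2ds\le K\Delta$.

Thus \eqref{forced} has square-integrable inputs on all of $[t,T]$. Its solution is continuous in $L^2$, and $\sup_s\|R(s)\|^2\le K\Delta$. Since $a_k\to0$, we have $R(T)=0$. The control $u$ steers $\eta$ to $\xi$ with energy at most $K\Delta$.

\medskip
{\it The case $\eps>0$.}
We have $\cE^\eps_{t,T}(\eta,\xi)=\inf_{\xi'}\{\cE_{t,T}(\eta,\xi-\xi')+\eps^{-1}\|\xi'\|^2\}$. Let $(y',\zeta')$ be the image of $\xi'$ under the isomorphism above. By the case $\eps=0$, the infimum is comparable to
\[
\inf_{y',\zeta'}\Big\{\|\eta-Y(t)+y'\|^2_{\bGa(T-t)}+\frac{\|y'\|^2}\eps+\int_t^T\Big(\|\zeta-\zeta'\|^2_{\bLa(\tau)}+\frac{\|\zeta'\|^2}\eps\Big)ds\Big\}.
\]
By \eqref{infconv}, this equals the right side of \eqref{main}.
\end{proof}

\begin{corollary}\label{cor:explicit}
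For a regular system, $\xi$ is reachable from $\eta$ if and only if the following three conditions hold:
\begin{enumerate}[\rm(i)]
\item The mean of $\eta-Y(t)$ lies in $U$, and its centered part lies in $V$ almost surely.
\item For almost every $s$, $\E\zeta(s)\in\im\wh D+V^d$ and $\zeta(s)-\E\zeta(s)\in\im D+V^d$ almost surely.
\item Condition \eqref{weights} holds for $j=1,\dots,r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (i) says that the first term in \eqref{main} is finite for $\eps=0$. Let $\Pi_j$ be the orthogonal projection onto $\im D+V_j^d$ for $0\le j\le r$, and let $\Pi_{-1}=0$. Positive-semidefinite matrices with the same range are comparable. Hence, for $\tau\le T_0$,
\[
\Lambda(\tau)\asymp\sum_{j=0}^r\tau^j\Big(DD^\top+\sum_{i\le j}\pi_i^{(d)}\Big)\asymp\sum_{j=0}^r\tau^j\Pi_j\asymp\sum_{j=0}^r\tau^j(\Pi_j-\Pi_{j-1}).
\]
So $|z|_{\Lambda(\tau)}$ is finite exactly for $z\in\im D+V^d$, and for such $z$,
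\[
|z|^2_{\Lambda(\tau)}\asymp|z|^2+\sum_{j=1}^r\tau^{-j}|z-\Pi_{j-1}z|^2.
\]
The same argument applies to $\wh\Lambda$.
\end{proof}

\begin{remark}\label{rem:hautus}
By \eqref{compat}, $V$ is the smallest subspace that contains $\im B_0$ and is invariant under $A_0$ and the $d$ blocks of $L$. Likewise, $U$ is the smallest $\wh A_0$-invariant subspace containing $\im\wh B_0+\wh LV^d$. For $d=1$ these are the spaces that \cite{syz} attaches to \eqref{free}. The Hautus criteria of \cite[Theorems 2.11 and 3.8]{syz} therefore test the conditions $U=\R^n$ and $U=V=\R^n$.

For a backward-structured system, conditions (ii) and (iii) are void. Condition (i) at $t=0$ is then the criterion of \cite[Theorem 2.2]{syz}.
\end{remark}

\subsection{Necessity of regularity}

Return to an arbitrary system. Fix $0\le t<T$ and any $\bL$ satisfying \eqref{compat}. Let $\cZ$ be the set of defects of the targets that are reachable from at least one initial state.

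\begin{theorem}\label{thm:conv}
The system is regular if and only if $\chi\cZ\subseteq\cZ$ for every bounded Borel function $\chi:[t,T]\to\R$. In particular, for an irregular system there is no family of weights $\bm P(s)\ge0$ such that
\[
\cZ=\Big\{\zeta\in L^2_\FF(t,T;\R^{nd}):\int_t^T\|\zeta\|^2_{\bm P(s)}ds<\infty\Big\}.
\]
\end{theorem}

\begin{proof}
For a regular system, Theorem \ref{thm:main} with $\eta=Y(t)$ shows that $\cZ$ has this form with $\bm P(s)=\bLa(T-s)$. Every set of this form is stable under multiplication by $\chi$.

Conversely, assume stability. For a control $u$, let $(R,z)$ solve \eqref{free} with $R(T)=0$, and put $\cT u=\bC R+\bD u-z$. The first equality in \eqref{defect} does not use regularity and shows that $\cZ=\im\cT$. Write $|u|^2=\int_t^T\|u\|^2ds$. With the norm $|\zeta|_\cZ=\inf\{|u|:\cT u=\zeta\}$, the space $\cZ$ is complete and embeds continuously in $L^2_\FF$. The closed graph and uniform boundedness theorems give
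\begin{equation}\label{mult}
|\chi\zeta|_\cZ\le K\sup|\chi|\,|\zeta|_\cZ.
\end{equation}

Suppose that the first inclusion in \eqref{reg} fails, and let $j$ be the least index at which it does. Choose $\ell\perp\im D+V_{j+1}^d$ and $x\in V_j$ such that $c=C^\top\ell$ satisfies $\lan c,x\ran=1$. Minimality of $j$ gives $c\perp V_{j-1}$. Put $\Pi=I-\E$. If instead the second inclusion fails, make the same choices with $\wh C,\wh D$, $x\in U_j$, and $c\perp U_{j-1}$, and put $\Pi=\E$.

In either case, for $\zeta=\cT u$ and $\phi=\lan c,\Pi R\ran$, Lemma \ref{lem:hardy} gives
\begin{equation}\label{split}
\lan\ell,\Pi\zeta\ran=\phi-\lan\ell,\Pi z\ran,\qquad
\int_t^T\tau^{-j-2}\|\lan\ell,\Pi z\ran\|^2ds\le K|u|^2.
\end{equation}

Divide $[t,T]$ into $N$ equal intervals. Let $\chi_N$ be $1$ on the first half and $-1$ on the second half of each. By \eqref{mult}, $\chi_N\zeta=\cT u_N$ with $|u_N|\le K|u|$. Let $\phi_N,z_N$ correspond to $u_N$. Then
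\[
\lan\ell,\Pi\zeta\ran=\chi_N\phi_N-\chi_N\lan\ell,\Pi z_N\ran.
\]
We claim that $\chi_N\phi_N\to0$ weakly in $L^2([t,T]\times\Omega)$. Let $\mathcal A_N$ denote averaging in time over the $N$ intervals. The drift and diffusion coefficients of $\phi_N$ are bounded in $L^2$, so
\[
\int_t^T\|\phi_N-\mathcal A_N\phi_N\|^2ds\le K|u|^2/N.
\]
For any $\psi\in L^2([t,T]\times\Omega)$, we have $\mathcal A_N\psi\to\psi$, and $\chi_N\mathcal A_N\phi_N$ is orthogonal to $\mathcal A_N\psi$. This proves the claim.

By \eqref{split} for $u_N$ and weak lower semicontinuity, $\lan\ell,\Pi\zeta\ran$ satisfies the weighted bound in \eqref{split}. Using \eqref{split} for $u$, we conclude that
\begin{equation}\label{toogood}
\int_t^T\tau^{-j-2}\|\phi\|^2ds\le K|u|^2\qquad\text{for every }u.
\end{equation}

Now let $0<h<T-t$. If $\Pi=\E$, put $\vartheta=1$. Otherwise let $\vartheta$ be a centered $\sF_{T-h}$-measurable scalar of norm one. Apply Theorem \ref{thm:main} to the unconstrained system \eqref{free} with target zero. It provides $u$, supported in $[T-h,T]$, with
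\[
R(T-h)=\vartheta x,\qquad|u|^2\le Kh^{-j}.
\]
Then $\phi(T-h)=\vartheta$. Since $c$ annihilates level $j-1$ of the relevant flag, Lemma \ref{lem:hardy} bounds the drift of $\phi$:
\[
\int_{T-h}^T\|\lan c,\Pi b\ran\|^2ds\le Kh^{j-1}|u|^2\le K/h.
\]
Hence $\|\phi(s)\|\ge\E[\vartheta\phi(s)]\ge\frac12$ on $[T-h,T-h+\kappa h]$, with $\kappa\in(0,1)$ independent of $h$. The left side of \eqref{toogood} is at least $\kappa h^{-j-1}/4$, while the right side is at most $Kh^{-j}$. This is impossible for small $h$.
\end{proof}

\section{Controllability Criteria and Examples}\label{sec:4}

We first recover the necessity of the backward structure. Earlier versions are in \cite{peng,g14} and, under a range assumption, in \cite{glz}.

\begin{corollary}
System \eqref{sys} is exactly controllable on $[t,T]$ if and only if $D$ and $\wh D$ are onto, $U=\R^n$, and, when $t>0$, also $V=\R^n$.
\end{corollary}

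\begin{proof}
Exact controllability gives $\cZ=L^2_\FF(t,T;\R^{nd})$, so the system is regular by Theorem \ref{thm:conv}. Apply \eqref{weights} with $j=1$ to defects that are constant in time near $T$, first deterministic and then centered. This shows that $\wh D$ and $D$ are onto. When they are onto, the system is regular and only condition (i) of Corollary \ref{cor:explicit} remains.
\end{proof}

Much less is needed if the target is revealed before the terminal time. Consider the range conditions
\begin{equation}\label{range}
\im C\subseteq\im D,\qquad\im\wh C\subseteq\im\wh D,
\end{equation}
which imply regularity. Say that the system is {\it exactly controllable in law} on $[t,T]$ if, from every $\eta$, the state $X(T)$ can be given any prescribed law with finite second moment.

\begin{theorem}\label{thm:early}
Let the coefficients of \eqref{sys} be arbitrary, and let $0\le t<S<T$. Denote by $({\rm P})$ the property that every $\xi\in L^2_{\sF_S}(\Omega;\R^n)$ is reachable at time $T$ from every $\eta\in L^2_{\sF_t}(\Omega;\R^n)$.
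\begin{enumerate}[\rm(i)]
\item For $t=0$, $({\rm P})$ holds if and only if \eqref{range} holds, $U=\R^n$, and
\[
\im D+V^d=\im\wh D+V^d=\R^{nd}.
\]
\item For $t>0$, $({\rm P})$ holds if and only if \eqref{range} holds and $U=V=\R^n$.
\item For $t>0$ and $d=1$, $({\rm P})$ is equivalent to exact controllability in law.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $X(T)=\xi$ is $\sF_S$-measurable. Then $X-\xi$ is an It\^o process on $[S,T]$ that vanishes at $T$. The computation \eqref{h1} with $j=1$, applied to this process, gives
\[
\int_S^T\frac{\|\bC X+\bD u\|^2}{T-s}\,ds\le\int_S^T\|\bA X+\bB u\|^2ds<\infty.
\]
Since $X$ is continuous in $L^2$, it follows that
\begin{equation}\label{trace}
\wh C\E\xi\in\im\wh D,\qquad C(\xi-\E\xi)\in\im D\quad\text{a.s.}
\end{equation}
As $S>0$, property (P) implies \eqref{range}.

Assume \eqref{range}. For $\sF_S$-measurable $\xi$, the solution of \eqref{bsde} on $[S,T]$ is $Y(s)=e^{-(T-s)\bA_0}\xi$, $Z=0$. There $\zeta=-\bC Y$ lies in the range of $\bD$, so condition (iii) of Corollary \ref{cor:explicit} holds. As $\xi$ varies, $Y(S)$ ranges over $L^2_{\sF_S}(\Omega;\R^n)$, and so $\zeta$ is arbitrary on $[t,S]$. Condition (ii) therefore holds for all such $\xi$ exactly when $\im D+V^d=\im\wh D+V^d=\R^{nd}$. Condition (i) holds for all $\eta$ exactly when $U=\R^n$ and, if $t>0$, $V=\R^n$. This proves the first two statements.

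\medskip
For the third, (P) implies controllability in law because $\sF_S$ is atomless. Conversely, assume controllability in law. Steering every $\eta$ to zero gives $U=V=\R^n$ by Lemma \ref{lem:hardy}. Steering to point masses gives $\im\wh C\subseteq\im\wh D$ by \eqref{trace}.

Suppose that $\im C\not\subseteq\im D$. Choose $\ell\perp\im D$ and $a\in\R^n$ with $\lan\ell,Ca\ran=1$. Let $X(T)$ take the values $\pm a$ with probability $\frac12$ each. Since $d=1$, the diffusion coefficient of $\lan\ell,X\ran$ is $\alpha+\gamma$, where $\alpha=\lan\ell,C(X-\E X)\ran$ and $\gamma$ is deterministic. The process $\alpha$ is continuous in $L^2$, so
\[
\lan\ell,X(T)\ran=\lan\ell,X(T-h)\ran+\int_{T-h}^T[\alpha(T-h)+\gamma(s)]\,dW(s)+e_h,\qquad\|e_h\|=o(\sqrt h).
\]
The function $\sigma_h(x)=\big(h^{-1}\int_{T-h}^T|x+\gamma|^2ds\big)^{1/2}$ is $1$-Lipschitz, and $\sigma_h(1)+\sigma_h(-1)\ge2$. Choose $\iota\in\{1,-1\}$, depending on $h$, with $\sigma_h(\iota)\ge1$.

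On the event $\{|\alpha(T-h)-\iota|\le\frac12\}$, the stochastic integral is Gaussian given $\sF_{T-h}$, with standard deviation at least $\sqrt h/2$. Its conditional probability of lying in any interval of length $\sqrt h/4$ is at most $\frac14$. On $\{X(T)=\iota a\}$ we have $\alpha(T)=\iota$. Hence
\[
\tfrac12=\PP\big(X(T)=\iota a\big)\le\PP\big(|\alpha(T)-\alpha(T-h)|>\tfrac12\big)+\PP\big(|e_h|>\sqrt h/8\big)+\tfrac14.
\]
Letting $h\downarrow0$ gives a contradiction. So \eqref{range} holds, and (P) follows from (ii).
\end{proof}

The uniformity in $\eps$ in Theorem \ref{thm:main} also measures how far an unreachable target is from being reachable.

\begin{corollary}\label{cor:rate}
Suppose that the system is regular and $U=V=\R^n$. Let $\rho\ge0$ be the least integer with $\im D+V_\rho^d=\im\wh D+V_\rho^d=\R^{nd}$. Fix $t,T,\eta$, and let $0<\alpha\le1$ with $\alpha<\rho$. If
\begin{equation}\label{smooth}
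\|\xi-\E[\xi|\sF_s]\|^2=O\big((T-s)^\alpha\big)\qquad\text{as }s\uparrow T,
\end{equation}
then the least energy needed to achieve $\|X(T)-\xi\|\le\delta$ is $O(\delta^{-2(\rho/\alpha-1)})$ as $\delta\downarrow0$. For some $\xi$ satisfying \eqref{smooth}, this is the exact order.
\end{corollary}

\begin{proof}
Compare \eqref{bsde} on $[s,T]$ with the solution for the target $\E[\xi|\sF_s]$, whose martingale integrand vanishes there. This gives $\int_s^T\|\zeta\|^2\le K(T-s)^\alpha$. Also $\Lambda(\tau),\wh\Lambda(\tau)\ge K^{-1}\tau^\rho I$, by the proof of Corollary \ref{cor:explicit}. Split the integral in \eqref{main} at $\tau=\eps^{1/\rho}$ and sum dyadically above that value. We obtain $\cE^\eps_{t,T}\le K\eps^{\alpha/\rho-1}$ for small $\eps$. Taking $\eps^{\alpha/\rho}$ to be a small multiple of $\delta^2$ proves the upper bound.

For sharpness, choose a unit vector $\ell$ orthogonal to $\im\wh D+V_{\rho-1}^d$ or to $\im D+V_{\rho-1}^d$, and fix $S\in(t,T)$. In the first case put $\vartheta=1$. In the second, let $\vartheta$ be centered, $\sF_S$-measurable, and of norm one. Solve \eqref{fwd} with
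\[
Y(t)=0,\qquad\zeta(s)=\mathbf 1_{[S,T)}(s)\,(T-s)^{(\alpha-1)/2}\vartheta\ell.
\]
Then $\xi=Y(T)$ satisfies \eqref{smooth}, since $\|\xi-Y(s)\|^2\le K(T-s)^\alpha$. By \eqref{infconv}, $\|\vartheta\ell\|^2_{\bLa(\tau)+\eps I}\ge K^{-1}(\tau^\rho+\eps)^{-1}$. Hence \eqref{main} gives $\cE^\eps_{t,T}\ge\kappa\eps^{\alpha/\rho-1}$ for some $\kappa>0$ and all small $\eps$. A control with error at most $\delta$ thus has energy at least $\eps^{-1}(\kappa\eps^{\alpha/\rho}-\delta^2)$. Take $\kappa\eps^{\alpha/\rho}=2\delta^2$.
\end{proof}

In the following examples, $d=1$ and $t=0$. The first shows that a weight may act on the mean alone.

\begin{example}
For the scalar system $dX=u_1\,ds+(u_2-\E u_2)\,dW$, we have $V_1=U_1=\im D=\R$ and $\wh D=0$, and we may take $\bL=0$. A target $\xi=\E\xi+\int_0^TZ\,dW$ is reachable if and only if
\[
\int_0^T\frac{|\E Z(s)|^2}{T-s}\,ds<\infty.
\]
Thus $W(T)^2$ is reachable and $W(T)$ is not.
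\end{example}

The next example has an even exponent, which cannot arise from a system without diffusion.

\begin{example}
Consider
\[
dX_1=u_1\,ds+u_2\,dW,\qquad dX_2=u_2\,ds.
\]
Here $V_1=\im D=\R\times\{0\}$ and $V_2=\R^2$. Take $L=\wh L$ with $L(z_1,z_2)=(0,z_1)$. Equation \eqref{bsde} becomes
\[
dY_1=Z_1\,dW,\qquad dY_2=Z_1\,ds+Z_2\,dW,
\]
and $\xi$ is reachable if and only if $\E\int_0^T(T-s)^{-2}|Z_2|^2ds<\infty$.

For $\xi=(\psi(W(T)),0)$, the process $Z_1$ is a martingale on $[0,T)$, say $dZ_1=\gamma\,dW$. Then $Y_2=-(T-s)Z_1$ and $Z_2=-(T-s)\gamma$. So $\xi$ is reachable exactly when $Z_1$ is bounded in $L^2$, that is, when $\psi$ belongs to the Sobolev space $H^1$ of the Gaussian law of $W(T)$. For instance, $(|W(T)|,0)$ is reachable and $(\mathbf 1_{\{W(T)>0\}},0)$ is not.
\end{example}

The last example shows why weights fail for irregular systems.

\begin{example}
For $dX_1=u\,ds$, $dX_2=X_1\,dW$, we have $V_j=\R\times\{0\}$ for all $j\ge1$, and \eqref{reg} fails. The martingale integrand of a reachable $\xi_2$ must equal $X_1$. It must therefore be absolutely continuous in time, with square-integrable derivative and terminal value $\xi_1$. This is a condition on time regularity rather than on size. Theorem \ref{thm:can} still applies: here $G=\wh G=0$, and the canonical processes are the controlled trajectories themselves.
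\end{example}

\end{document}
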